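# Measuring Dependence between Families of Events: A Characterization of Tetrachoric Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dependence measure for two events extends to two random variables by maximizing over the events they generate. We ask that this maximum stay the same when a finite-valued pair is observed twice, independently. Among continuous measures with the usual independence, monotonicity and symmetry properties, only the increasing rescalings of tetrachoric correlation meet this requirement. No latent normal model is assumed, and attainability, so far an axiom, becomes a consequence. We then consider two finite families of events with an arbitrary joint distribution. Let $\Theta$ be the operator norm of a matrix bounding the absolute arcsines of their partial tetrachoric correlations. If $\Theta<\pi/2$, the families satisfy the forward and reverse hypercontractive inequalities of a normal pair with correlation $\sin\Theta$. This bounds the probability of any intersection of a compound event from one family with a compound event from the other, from above and below, whatever the number and rarity of the underlying events. The theorem holds for general random variables, and in that generality $\sin\Theta$ is sharp.

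## 1 Introduction

Once the margins of a $2\times2$ table are fixed, one number describes its dependence, and all reasonable measures order the tables in the same way. They disagree as soon as the margins differ. Pohle, Dimitriadis and Wermuth (2024) narrow the choice through their notion of a proper measure. Its decisive axiom is attainability, which excludes the phi coefficient. Yule's $\mathsf Q$ and $\mathsf Y$, Cole's $\mathsf C$ and tetrachoric correlation $TC$ all remain, and they can lead to quite different conclusions.

This leaves open which proper measure to use, whether attainability can be derived from something more basic, and how to pass from two events to richer objects. We approach these questions by studying what happens to a measure when events are combined.

### 1.1 Motivating Example

Consider two fair coins that show the same face with probability $0.55$. For the two events "heads" we have
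$$\phi=\mathsf C=\mathsf Y=0.1,\qquad TC\approx0.156,\qquad \mathsf Q\approx0.198 .$$
Now toss the pair $n$ times independently. One observer sees only the first coin and another only the second.

Let $A$ be the event that the first observer sees only heads. If $B$ is the same event for the second observer, the odds ratio grows like $1.1^n$, so $\mathsf Q(A,B)$ and $\mathsf Y(A,B)$ tend to 1. If $B$ is the event that the second observer sees a majority of heads, then $\mathbb P(B)\to1/2$ and $\mathbb P(B\mid A)\to1$, so $\mathsf C(A,B)\to1$.

According to these three proper measures, the observers can thus produce almost perfect dependence from weak dependence, each working alone. Tetrachoric correlation never exceeds its value for a single toss, whichever events they choose. We show that this behavior, required for all finite contingency tables, characterizes it.

### 1.2 Plan of the Paper

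Section 2 introduces the concepts and the Gaussian inequalities we need. Section 3 contains the characterization, Theorem 3.2. A continuous measure with the independence, monotonicity and symmetry properties is invariant under replication if and only if it is an increasing rescaling of $TC$.

Section 4 removes the independence between the pairs. Theorem 4.4 bounds the dependence between two families through the operator norm $\Theta$ of a matrix of angles, each obtained from a single conditional pair. For $\Theta<\pi/2$ it implies that any two compound events of probability $a$, one from each family, satisfy
$$a^{2/(1-\sin\Theta)}\le \mathbb P(A\cap B)\le a^{2/(1+\sin\Theta)}. \tag{1}$$
Section 5 applies the theorem to time series and shows that it is sharp. Section 6 concludes. The proofs are in the Appendix.

### 1.3 Literature

Pearson (1900) derived tetrachoric correlation from a latent bivariate normal distribution, an assumption that Yule (1912) rejected. The odds ratio, on which Yule's coefficients are based, has a model-free characterization by invariance under rescaling of rows and columns (Edwards, 1963). Theorem 3.2 provides a model-free characterization on Pearson's side.

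Maximal correlation does not grow when independent pairs are pooled (Csáki and Fischer, 1963; Witsenhausen, 1975). Bradley (2016) studies the corresponding question for the maximal phi coefficient and obtains a restricted substitute. That maximal tetrachoric correlation has this property follows quickly from the inequality of Borell (1985), by an argument in the spirit of Mossel and Neeman (2015) and De, Mossel and Neeman (2012). Our contribution in Section 3 is the converse. Bobkov and Houdré (1996) characterize the normal law by the extremality of half-spaces in product spaces. That result is related in spirit, but our problem comes with no underlying law.

The closest predecessor of Section 4 is Peyre (2010). He bounds the maximal correlation between two families by the operator norm of a matrix of conditional maximal correlations. Under translation invariance he refines this using arcsines. The form of our bound comes from his work. His results concern second moments and cannot yield either inequality in (1). Ours covers all exponents of the forward and reverse hypercontractive inequalities, for which the case of independent pairs is classical (Ahlswede and Gács, 1976; Mossel et al., 2006).

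## 2 Dependence Concepts for Families of Events

### 2.1 Setup

An event is nontrivial if its probability lies in $(0,1)$. A dependence measure $\delta(A,B)$ is a real function of the *table* $(a,b,c)=(\mathbb P(A),\mathbb P(B),\mathbb P(A\cap B))$, defined on
$$D=\{(a,b,c):0<a,b<1,\ \max(0,a+b-1)\le c\le\min(a,b)\}.$$
Pohle, Dimitriadis and Wermuth (2024) call $\delta$ *proper* if it has the following properties.

- **(A)** Normalization: $|\delta|\le1$.
- **(B)** Independence: $\delta=0$ exactly when $c=ab$.
- **(C)** Attainability: $\delta=1$ exactly at the largest admissible $c$, and $\delta=-1$ exactly at the smallest.
- **(D)** Monotonicity: $\delta$ is strictly increasing in $c$.
- **(E)** Symmetry: $\delta(B,A)=\delta(A,B)=-\delta(A,\overline B)$.

Random variables take values in standard Borel spaces. A family of events is identified with its vector of indicators.

**Definition 2.1 (Maximal Version).** For random variables $X$ and $Y$, let $\delta^*(X,Y)$ be the supremum of $\delta(A,B)$ over nontrivial $A\in\sigma(X)$ and $B\in\sigma(Y)$. Set it to zero if there is no such pair.

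Under (E), $\delta^*(\mathbf 1_A,\mathbf 1_B)=|\delta(A,B)|$. We write $MC(X,Y)=\sup_{f,g}\operatorname{Cor}(f(X),g(Y))$ for maximal correlation.

### 2.2 Tetrachoric Correlation

Let $\gamma$, $\varphi$ and $\Phi$ be the standard normal law, density and distribution function. Let $(G,G')$ be a standard normal pair with correlation $\rho$ and law $P_\rho$. With $\alpha=\Phi^{-1}(a)$ and $\beta=\Phi^{-1}(b)$, put
$$J_\rho(a,b)=\mathbb P(G\le\alpha,\ G'\le\beta).$$
Tetrachoric correlation is the unique $\rho\in[-1,1]$ with $c=J_\rho(a,b)$. It is continuous on $D$ and proper. The bound $TC^*(X,Y)\le\rho$ means that $\mathbb P(A\cap B)\le J_\rho(\mathbb P(A),\mathbb P(B))$ for all $A\in\sigma(X)$ and $B\in\sigma(Y)$.

For $|\rho|<1$ we have the standard formulas
$$\partial_aJ_\rho=\Phi(w),\qquad \partial_\rho J_\rho=\frac{\varphi(\alpha)\varphi(w)}{\sqrt{1-\rho^2}},\qquad w=\frac{\beta-\rho\alpha}{\sqrt{1-\rho^2}}. \tag{2}$$
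In particular, $J_\rho$ is concave in $a$ when $\rho\ge0$.

For $F$ bounded away from $0$ and $\infty$, write $M_p(F)=(\mathbb EF^p)^{1/p}$ and $M_p(F\mid Y)=\mathbb E[F^p\mid Y]^{1/p}$. These means are defined by continuity at $p=0$ and increase with $p\in\mathbb R$.

We use two known results, both for $0\le\rho<1$.

**Borell's inequality** (Borell, 1985). Let $(G_i,G_i')_{i\le d}$ be independent pairs with law $P_\rho$. Then $\mathbb P(A\cap B)\le J_\rho(\mathbb P(A),\mathbb P(B))$ for $A\in\sigma(G_1,\dots,G_d)$ and $B\in\sigma(G_1',\dots,G_d')$. For $d=1$, $\rho>0$ and nontrivial events, equality holds only for half-lines pointing in the same direction, up to null sets (Mossel and Neeman, 2015).

**Gaussian hypercontractivity** (Nelson, 1973; Borell, 1982). For $(X,Y)=(G,G')$, all $f$ bounded away from $0$ and $\infty$, and $p=1+\rho^2(q-1)$,
$$M_q(\mathbb E[f(X)\mid Y])\le M_p(f(X))\ \text{ if }q>1,\qquad M_q(\mathbb E[f(X)\mid Y])\ge M_p(f(X))\ \text{ if }q<1. \tag{3}$$

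## 3 A Desirable Property That Selects One Measure

Repeating an experiment gives each observer more events to choose from, but leaves the mechanism linking their observations unchanged. The following property says that the strongest dependence they can find is unchanged too.

**Definition 3.1 (Replication Invariance).** A measure $\delta$ is *replication invariant* if
$$\delta^*\big((X_1,X_2),(Y_1,Y_2)\big)=\delta^*(X_1,Y_1)$$
whenever $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent, identically distributed and finite-valued.

**Theorem 3.2 (Characterization).** *Let $\delta$ be continuous on $D$ and satisfy (B), (D) and (E). The following statements are equivalent.*

1. *$\delta$ is replication invariant.*
2. *For any independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$,*
$$\delta^*\big((X_1,\dots,X_n),(Y_1,\dots,Y_n)\big)=\max_i\delta^*(X_i,Y_i).$$
3. *$\delta=g\circ TC$ for an odd, continuous, strictly increasing function $g$ on $[-1,1]$.*

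The normal distribution enters through the central limit theorem, which shows that each set $\{\delta\le t\}$, $t>0$, contains a set $\{TC<\rho_t\}$. The main work is to show that it contains no table with $TC>\rho_t$. Any such table would leave room to perturb a normal law so that its correlation rises above $\rho_t$ while every pair of events still has $\delta\le t$.

Attainability is not among the assumptions, so the theorem provides a justification for it.

**Corollary 3.3.** *A continuous, replication invariant measure satisfying (B), (D) and (E) is a positive multiple of a proper measure. None of $\phi$, $\mathsf Q$, $\mathsf Y$ and $\mathsf C$ is replication invariant.*

It matters that Definition 3.1 covers all finite-valued pairs. The phi coefficient passes the test for binary pairs, by the theorem of Csáki and Fischer. It must fail for some larger table because it is not attainable.

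The selected measure also extends well to general random variables.

**Proposition 3.4.** *For nonconstant variables, $TC^*$ satisfies the postulates of Rényi (1959). It is symmetric, lies in $[0,1]$, vanishes exactly under independence, and is invariant under bimeasurable bijections. It equals 1 if one variable is a function of the other, and $|\rho|$ for a normal pair. In addition, it equals 1 for every comonotone or countermonotone pair of nonconstant real variables.*

Maximal correlation lacks the last property, since it reduces to $|\phi|$ for two events. The converse of that property does not hold: one perfectly dependent pair of events already gives $TC^*=1$.

## 4 Families with an Arbitrary Joint Distribution

### 4.1 Hypercontractive Correlation

For dependent pairs, the sharp bound takes its natural form in terms of a companion of $TC^*$.

**Definition 4.1 (Hypercontractive Correlation).** $HC(X,Y)$ is the smallest $\rho\in[0,1]$ such that
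$$M_q\big(M_r(f(X)\mid Y)\big)\le M_{r+\rho^2(q-r)}(f(X)) \tag{4}$$
for all real $r<q$ and all $f$ bounded away from $0$ and $\infty$, and such that the same holds with $X$ and $Y$ interchanged.

Replacing $f$ by a power of $f$ shows that (4) is equivalent to the two inequalities in (3). By Jensen's inequality, $\rho=1$ always qualifies. The next two propositions translate between $HC$ and measures for events.

**Proposition 4.2 (Comparison).** *We have $MC\le HC\le TC^*$. For two events we also have $HC(\mathbf 1_A,\mathbf 1_B)\le|\mathsf Y(A,B)|$, where $\mathsf Y=\tanh(\frac14\log OR)$ and $OR$ is the odds ratio.*

Put $L(u)=\sqrt{2\log(1/u)}$.

**Proposition 4.3 (Consequences for Events).** *Let $HC(X,Y)\le\sin\Theta$ with $0\le\Theta<\pi/2$.*

1. *If one of the nontrivial events $A,B$ belongs to $\sigma(X)$, the other to $\sigma(Y)$, and $\mathbb P(A)\le\mathbb P(B)$, then*
$$\big|\cos\Theta\cdot L(\mathbb P(B\mid A))-L(\mathbb P(B))\big|\le\sin\Theta\cdot L(\mathbb P(A)). \tag{5}$$
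2. *$\arcsin TC^*(X,Y)\le14\,\Theta$.*
3. *$TC^*(X,Y)\le\kappa(\Theta)$ for a constant $\kappa(\Theta)<1$ depending only on $\Theta$.*

Part 1 is the usual passage from hypercontractivity to sets (compare Mossel et al., 2006), and for equal probabilities it becomes (1). Parts 2 and 3, together with Proposition 4.2, show that $TC^*$ and $HC$ are small together and close to 1 together.

### 4.2 The Aggregation Theorem

Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_m)$. The *partial law* of $(X_i,Y_j)$ is its conditional law given $X_1,\dots,X_{i-1},Y_1,\dots,Y_{j-1}$. We write $\|\cdot\|$ for the Euclidean operator norm.

**Theorem 4.4 (Aggregation).** *Let $\theta_{ij}\ge0$ be constants with $\Theta=\|(\theta_{ij})\|<\pi/2$. Suppose that for all $i,j$ the partial law of $(X_i,Y_j)$ almost surely has $HC\le\sin\theta_{ij}$. Then*
$$HC(X,Y)\le\sin\Theta .$$

Nothing is assumed about the dependence within either family. For events, the hypothesis involves only $2\times2$ tables.

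**Corollary 4.5.** *Let $X_i=\mathbf 1_{A_i}$ and $Y_j=\mathbf 1_{B_j}$, and let $\theta_{ij}\ge0$ with $\Theta=\|(\theta_{ij})\|<\pi/2$. Suppose that every partial table of $(A_i,B_j)$ with nontrivial margins satisfies*
$$\min(|TC|,|\mathsf Y|)\le\sin\theta_{ij}.$$
*Then all three conclusions of Proposition 4.3 hold for the compound events of the two families.*

Odds ratios may therefore be used in the hypothesis. By Section 1.1, they cannot replace tetrachoric correlation in the conclusion.

We have not optimized the constant 14. Some loss is unavoidable, since Theorem 4.4 becomes false if $HC$ is replaced throughout by $TC^*$. Appendix B gives an example.

## 5 Case Study on Time Series

For a sequence $(Z_t)_{t\in\mathbb Z}$, the partial law at lag $k$ is the law of $(Z_t,Z_{t+k})$ given the observations in between. Neither stationarity nor summability of the partial dependence is needed to separate the past from the future.

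**Proposition 5.1.** *Let $0<d<1/2$. Suppose that for all $t$ and $k\ge1$ the partial law at lag $k$ almost surely has $HC\le\sin(d/k)$. Then for all $n$ and $m$,*
$$HC\big((Z_{1-n},\dots,Z_0),(Z_1,\dots,Z_m)\big)\le\sin(\pi d).$$
*For each such $d$ there is a stationary Gaussian sequence that satisfies the hypothesis and attains the bound as $n,m\to\infty$.*

The hypothesis holds if the partial laws have $TC^*\le\sin(d/k)$. For a binary series it also holds if the partial log odds ratios are at most $4d/k$ in absolute value, because $\arcsin(\tanh x)\le x$ for $x\ge0$.

Suppose, for example, that the partial log odds ratios at lag $k$ are at most $2/(3k)$ in absolute value. Then $d=1/6$, and any past and future events of common probability $a$ satisfy
$$a^4\le\mathbb P(A\cap B)\le a^{4/3},$$
however many observations they involve.

The Gaussian example shows that $\sin\Theta$ in Theorem 4.4 cannot be lowered for general random variables.

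## 6 Conclusion

Among continuous measures with the independence, monotonicity and symmetry properties, replication invariance leaves one ordering of $2\times2$ tables, that of tetrachoric correlation. This gives a reason to use Pearson's coefficient where no latent normal variable exists, and a reason to demand attainability. Edwards' invariance remains the natural requirement when the margins are altered by sampling. By Theorem 3.2, no measure in this class has both invariances.

Bounds on partial tetrachoric correlations also control all compound events of two dependent families, provided the matrix of angles has norm below $\pi/2$. The best function bounding $TC^*$ in terms of that norm remains open, as does statistical inference for $TC^*$ in large tables.

# Appendices

## A Proofs

Sections A.1 and A.2 prove the results of the main text. They use two lemmas, which are stated and proved in Section A.3.

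### A.1 Proofs for the Results in Section 3

**Proof of Theorem 3.2.** Clearly 2 implies 1.

*3 implies 2.* Since $\delta^*=g(TC^*)$, it suffices to treat $TC$, and by induction $n=2$. Only "$\le$" needs proof. Let $\rho=\max_iTC^*(X_i,Y_i)$, which we may assume is below 1.

For $A\in\sigma(X_1,X_2)$ and $B\in\sigma(Y_1,Y_2)$, put $f(X_1)=\mathbb P(A\mid X_1)$ and $h(Y_1)=\mathbb P(B\mid Y_1)$. Define $\tilde f(x)=\mathbb P(f(X_1)\ge\Phi(x))$, and $\tilde h$ likewise. Take pairs $(G_1,G_1')$ and $(G_2,G_2')$ with law $P_\rho$, independent of each other and of everything else. Conditioning first on $(X_1,Y_1)$ and then on $(G_1,G_1')$ gives
$$\begin{aligned}
\mathbb P(A\cap B)&\le\mathbb EJ_\rho(f(X_1),h(Y_1))=\mathbb P\big(f(X_1)\ge\Phi(G_1),\ h(Y_1)\ge\Phi(G_1')\big)\\
&\le\mathbb EJ_\rho(\tilde f(G_1),\tilde h(G_1'))=\mathbb P\big(\tilde f(G_1)\ge\Phi(G_2),\ \tilde h(G_1')\ge\Phi(G_2')\big).
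\end{aligned}$$
The last two events have probabilities $\mathbb P(A)$ and $\mathbb P(B)$. Borell's inequality with $d=2$ finishes the argument.

*1 implies 3.* Fix $t>0$. Let $\mathcal K_t$ be the class of pairs of nonconstant finite-valued variables with $\delta^*\le t$. Let $\rho_t$ be the supremum of $MC$ over $\mathcal K_t$. By (B), (E) and continuity, $\mathcal K_t$ contains a dependent binary pair, so $\rho_t>0$.

*Step 1: every table with $TC<\rho_t$ has $\delta\le t$.* Let $(a,b,c)$ be such a table. Choose $(X,Y)\in\mathcal K_t$ and standardized $f(X)$, $h(Y)$ whose correlation $\rho'$ exceeds $TC(a,b,c)$.

By replication invariance, the pair formed by $n=2^k$ independent copies of $(X,Y)$ belongs to $\mathcal K_t$. By the central limit theorem, the table of the events
$$\Big\{n^{-1/2}\sum_if(X_i)\le\Phi^{-1}(a)\Big\},\qquad\Big\{n^{-1/2}\sum_ih(Y_i)\le\Phi^{-1}(b)\Big\}$$
converges to $(a,b,J_{\rho'}(a,b))$. Continuity and (D) give $\delta(a,b,c)\le\delta(a,b,J_{\rho'}(a,b))\le t$.

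*Step 2: every table with $\delta\le t$ has $TC\le\rho_t$.* Suppose that a table with margins $(a,b)$ violates this. Then $\rho:=\rho_t\in(0,1)$, and (D) gives $\delta(a,b,J_\rho(a,b))<t$.

Complementing both events changes neither $\delta$ nor $c-J_\rho(a,b)$. By continuity and (D), there are therefore $\varepsilon>0$ and an open set $N\ni(a,b)$, invariant under $(u,v)\mapsto(1-u,1-v)$, such that
$$\delta(u,v,c)\le t\quad\text{for all tables with }(u,v)\in N\text{ and }c\le J_\rho(u,v)+\varepsilon. \tag{6}$$

Choose compact intervals $K,K'$ of positive lengths $|K|,|K'|$ with $\Phi(K)\times\Phi(K')\subset N$. Let $k$ equal $-1$ on the left half of $K$, $+1$ on the right half, and $0$ elsewhere. Define $l$ in the same way on $K'$.

Take $\eta_0$ from Lemma A.1 and fix $0<\eta<\eta_0$ with $\eta|K||K'|\le\varepsilon$. For $\rho'<\rho$ close to $\rho$, let $(X,Y)$ have the law
$$\nu=P_{\rho'}+\eta\,k(x)l(y)\,dx\,dy .$$
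Consider nontrivial events of $X$ and $Y$ with probabilities $(u,v)$.

- If $(u,v)\in N$, Borell's inequality bounds their joint probability by $J_\rho(u,v)+\varepsilon$, and (6) applies.
- If $(u,v)\notin N$, Lemma A.1 gives $TC\le\rho'<\rho_t$, and Step 1 applies.

Hence $\delta^*(X,Y)\le t$. On the other hand,
$$\operatorname{Cor}(X,Y)=\rho'+\eta|K|^2|K'|^2/16,$$
which exceeds $\rho$ when $\rho'$ is close enough to $\rho$. Approximating $X$ and $Y$ in $L^2$ by finite-valued functions of themselves yields a pair in $\mathcal K_t$ with $MC>\rho_t$. This is a contradiction.

*Step 3.* Let $T_1,T_2$ be tables with $TC(T_1)=TC(T_2)>0$, and put $t=\delta(T_2)>0$. Step 2 gives $TC(T_1)\le\rho_t$. By Step 1, slightly lowering the joint probability of $T_1$ produces tables with $\delta\le t$. Continuity gives $\delta(T_1)\le\delta(T_2)$, and interchanging the tables gives equality.

With (B) and (E), it follows that $\delta=g\circ TC$ for an odd function $g$. Since $g(\rho)=\delta(\frac12,\frac12,J_\rho(\frac12,\frac12))$, this function is continuous and strictly increasing. ∎

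**Proof of Corollary 3.3.** The function $g/g(1)$ is an odd increasing bijection of $[-1,1]$, so $\delta/g(1)$ inherits (A)–(E) from $TC$. The phi coefficient is not constant on the tables with $TC=1$, so it is not a function of $TC$. Section 1.1 deals with the other three measures. ∎

**Proof of Proposition 3.4.** The normal case is Borell's inequality, after changing a sign if $\rho<0$. If one variable is a function of the other, they share a nontrivial event. For a comonotone pair, any nontrivial events $\{X\le x\}$ and $\{Y\le y\}$ are nested up to a null set and so have $TC=1$. For a countermonotone pair, complement one of them. The remaining claims follow from Definition 2.1 and the propriety of $TC$. ∎

### A.2 Proofs for the Results in Sections 4 and 5

**Proof of Proposition 4.2.** For bounded centered $Z$ we have
$$M_q(1+\varepsilon Z)=1+\tfrac12(q-1)\varepsilon^2\operatorname{Var}Z+O(\varepsilon^3).$$
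Inserting this expansion in (3) gives $MC\le HC$.

Next let $\rho=TC^*(X,Y)<1$. Given $f$, choose a nonincreasing $f_0$ such that $f_0(G)$ has the law of $f(X)$. For $B\in\sigma(Y)$ and $B_0=\{\Phi(G')\le\mathbb P(B)\}$,
$$\mathbb E[f(X)\mathbf 1_B]\le\int_0^\infty J_\rho\big(\mathbb P(f(X)>s),\mathbb P(B)\big)\,ds=\mathbb E[f_0(G)\mathbf 1_{B_0}].$$
Put $W=\mathbb E[f(X)\mid Y]$ and $W_0=\mathbb E[f_0(G)\mid G']$. Taking $B=\{W>s\}$ shows that $\mathbb E(W-s)_+\le\mathbb E(W_0-s)_+$ for all $s$. The means agree, so $W$ is below $W_0$ in the convex order.

Thus $M_q(W)\le M_q(W_0)$ for $q>1$, with the reverse inequality for $q<1$. Gaussian hypercontractivity now gives (3) for $(X,Y)$, and by symmetry for $(Y,X)$. Hence $HC\le TC^*$.

For the last claim, let $s_+$ and $s_-$ be the square roots of the products of the diagonal and the off-diagonal cells of a table. By the Cauchy–Schwarz inequality, $a(1-a)$ and $b(1-b)$ are both at least $(s_++s_-)^2$. This gives the classical bound
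$$|\phi|\le|s_+^2-s_-^2|/(s_++s_-)^2=|\mathsf Y|.$$

It suffices to check (3) for $f=e^{s\mathbf 1_A}$, $s\in\mathbb R$, with $p=1+\mathsf Y^2(q-1)$. Put $W=\mathbb E[f\mid\mathbf 1_B]$, $\Lambda(s)=\log M_q(W)$ and $\Lambda_0(s)=\log M_p(f)$. Let $R_s$ be the law with density proportional to $fW^{q-1}$, and let $\phi_s$ be its phi coefficient. With $\Pi=R_s(A\mid\mathbf 1_B)$, differentiation gives $\Lambda'=R_s(A)$ and
$$\Lambda''=\mathbb E_{R_s}[\Pi(1-\Pi)]+q\operatorname{Var}_{R_s}\Pi=\Lambda'(1-\Lambda')\big(1+(q-1)\phi_s^2\big).$$
Therefore $(\operatorname{logit}\Lambda')'=1+(q-1)\phi_s^2$, whereas $(\operatorname{logit}\Lambda_0')'=p$.

The law $R_s$ arises by rescaling rows and columns, which preserves $\mathsf Y$, so $\phi_s^2\le\mathsf Y^2$. Both $\Lambda$ and $\Lambda_0$ have value $0$ and slope $a$ at $s=0$. Integrating twice gives $\Lambda\le\Lambda_0$ for $q>1$ and $\Lambda\ge\Lambda_0$ for $q<1$. The same argument applies with $A$ and $B$ interchanged. ∎

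**Proof of Proposition 4.3.** We may assume $\rho=\sin\Theta>0$, and obtain $\Theta=0$ as a limit.

*Part 1.* Put $x=L(a)$ and $y=L(b)$, so that $0<y\le x$. Define $p$ and $q$ by
$$\frac1p=\frac{1+\rho t}{1-\rho^2},\qquad 1-\frac1q=\frac{1+\rho/t}{1-\rho^2}.$$
Then $p=1+\rho^2(q-1)$. We have $q>1$ for $-1/\rho<t<-\rho$, and $q<0<p$ for $t>0$.

For positive $W$, Jensen's inequality on $B$ gives $\mathbb E[W\mathbf 1_B]\le M_q(W)b^{1-1/q}$ if $q>1$, and the reverse inequality if $q<0$. Apply (3) to $f=\mathbf 1_A+\varepsilon$ and let $\varepsilon\downarrow0$. This gives $c\le a^{1/p}b^{1-1/q}$ in the first range of $t$, and $c\ge a^{1/p}b^{1-1/q}$ in the second.

The choice $t=y/x$ yields $\cos\Theta\cdot L(c/a)\le y+\rho x$. If $y>\rho x$, the choice $t=-y/x$ yields $\cos\Theta\cdot L(c/a)\ge y-\rho x$. If $y\le\rho x$, that inequality is trivial.

*Part 2.* Let $TC(A,B)=\sin\vartheta$ with $0<\vartheta\le\pi/2$. By interchanging the events or complementing both, assume $a=\min(a,1-a,b,1-b)$. Then $\alpha\le0$ and $|\beta|\le|\alpha|$.

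Put $z=\Phi^{-1}(\mathbb P(B\mid A))$, $\ell(t)=L(\Phi(t))$ and $x=\ell(\alpha)$. Part 1, applied to $B$ and $\overline B$, shows that $z$ is finite, so $\vartheta<\pi/2$. It also gives
$$\ell(z)\cos\Theta\ge\ell(\beta)-x\sin\Theta,\qquad\ell(-z)\cos\Theta\le\ell(-\beta)+x\sin\Theta. \tag{7}$$
Let $\psi(t)=\ell(-t)-\ell(t)$. Since $\psi(\beta)\le\ell(-\beta)\le x$, we obtain
$$\psi(z)-\psi(\beta)\le x(\sec\Theta-1+2\tan\Theta). \tag{8}$$

The function $\lambda=\varphi/\Phi$ is decreasing, and $\lambda(t)\ge\max(|t|,\sqrt{2/\pi})$ for $t\le0$. Since $\log(2\pi s)/s$ decreases for $s\ge2/\pi$, we have for $t\le0$
$$\ell(t)^2=t^2+\log(2\pi\lambda(t)^2)\le\lambda(t)^2/k^2,\qquad k=(1+\pi\log2)^{-1/2}.$$
As $-\ell'=\lambda/\ell$, it follows that $\psi'\ge k$ on $\mathbb R$. It also follows that $\lambda(\alpha)\ge kx$.

We next bound $z-\beta$ from below. For $0\le s\le\vartheta$, write $J=J_{\sin s}(a,b)$ and define $z(s)$ by $J=a\Phi(z(s))$. Then $z(0)=\beta$ and $z(\vartheta)=z$. Concavity in $a$ gives $w\le z(s)$, with $w$ as in (2). By (2) and the monotonicity of $\lambda$,
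$$z'(s)=\lambda(\alpha)\frac{\varphi(w)}{\varphi(z(s))}\ge\lambda(\alpha)\frac{\Phi(w)}{\Phi(z(s))}=\frac{\partial_\alpha J}{J}.$$

As a function of $(\alpha,\beta)$, $J$ is symmetric and log-concave. Since $\alpha\le\beta$, this gives $\partial_\alpha J\ge\partial_\beta J$. Moreover, $\partial_\alpha J+\partial_\beta J$ is the Gaussian perimeter of a planar wedge of Gaussian measure $J$. By the Gaussian isoperimetric inequality (Borell, 1975), this perimeter is at least $\varphi(\Phi^{-1}(J))$, which is at least $J\lambda(\alpha)$ because $J\le a$.

Thus $z'(s)\ge\lambda(\alpha)/2$, and $z-\beta\ge kx\vartheta/2$. Together with (8),
$$\vartheta\le2(1+\pi\log2)(\sec\Theta-1+2\tan\Theta).$$
The right side is convex, vanishes at $0$, and is below $1.48<\pi/2$ at $\Theta=\pi/28$. Hence $\vartheta\le14\Theta$ for $\Theta\le\pi/28$. For larger $\Theta$ the claim is trivial.

*Part 3.* Keep this notation, fix $\Theta$, and suppose that $\vartheta\to\pi/2$ along a sequence of examples. By (7), $\ell(-z)\le2x/\cos\Theta$.

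If $a$ stays away from $0$, this keeps $\mathbb P(\overline B\mid A)$ away from $0$. That is impossible when $TC\to1$ and $a\le b$. So we may assume $a\to0$.

We have $\ell(t)=\max(-t,0)+O(1)$ uniformly in $t$, and hence $x\sim|\alpha|$. Also
$$z\ge w=\frac{\beta+|\alpha|\sin\vartheta}{\cos\vartheta}\ge-|\alpha|\frac{1-\sin\vartheta}{\cos\vartheta}=-o(x).$$
Thus $\ell(z)=o(x)$, and the first inequality in (7) gives $\beta\ge-(\sin\Theta+o(1))|\alpha|$. But then $w/x\to\infty$, so $\ell(-z)/x\to\infty$. This is a contradiction. ∎

**Proof of Theorem 4.4.** We express the two sides of (4) as iterated means along two lattice paths, and deform one path into the other.

By slightly increasing the entries and passing to the limit afterwards, we may assume that all $\theta_{ij}>0$. The Perron–Frobenius theorem then provides positive vectors $u,v$ with
$$\sum_j\theta_{ij}v_j=\Theta u_i,\qquad\sum_i\theta_{ij}u_i=\Theta v_j .$$
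Define
$$\tau_i(j)=\sum_{l>j}\theta_{il}\frac{v_l}{u_i}\quad(0\le j\le m),\qquad\sigma_j(i)=\sum_{k\le i}\theta_{kj}\frac{u_k}{v_j}\quad(0\le i\le n).$$
These numbers lie in $[0,\Theta]$, with $\tau_i(0)=\Theta$ and $\tau_i(m)=\sigma_j(0)=0$.

Fix $r<q$ and $\Theta'\in(\Theta,\pi/2)$, and put
$$e(t)=r+(q-r)\frac{\sin\Theta'\,\sin t}{\cos(t-\Theta')},\qquad0\le t\le\frac\pi2+\Theta.$$
This is an increasing affine function of $\tan(t-\Theta')$, with $e(0)=r$ and $e(\pi/2)=q$.

*Paths.* To the lattice point $(i,j)$ attach $\mathcal F_{ij}=\sigma(X_1,\dots,X_i,Y_1,\dots,Y_j)$. Assign exponents to the edges as follows.

- The edge from $(i-1,j)$ to $(i,j)$ has exponent $e(\tau_i(j))$.
- The edge from $(i,j-1)$ to $(i,j)$ has exponent $e(\pi/2+\sigma_j(i))$.

Adding a small constant to both $r$ and $q$ shifts all exponents by that constant. By continuity, we may therefore assume that none is zero.

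For a monotone path $\Gamma$ from $(0,0)$ to $(n,m)$, start with $f(X)$ and traverse $\Gamma$ backwards. On each edge, take the conditional power mean with that edge's exponent, given the $\sigma$-field at its initial point. Call the resulting number $S(\Gamma)$. For the path $\Gamma_0$ through $(n,0)$ and the path $\Gamma_1$ through $(0,m)$, the tower property gives
$$S(\Gamma_0)=M_{e(\Theta)}(f(X)),\qquad S(\Gamma_1)=M_q\big(M_r(f(X)\mid Y)\big).$$

*One move.* We can pass from $\Gamma_0$ to $\Gamma_1$ by moves that replace
$$(i-1,j-1)\to(i,j-1)\to(i,j)\qquad\text{with}\qquad(i-1,j-1)\to(i-1,j)\to(i,j).$$
We show that no such move increases $S$. Abbreviate
$$\tau_0=\tau_i(j-1),\quad\tau_1=\tau_i(j),\quad\sigma_0=\sigma_j(i),\quad\sigma_1=\sigma_j(i-1),$$
and set $p_k=e(\tau_k)$ and $q_k=e(\pi/2+\sigma_k)$ for $k=0,1$. The old edges have exponents $p_0,q_0$, the new ones have $q_1,p_1$, and $p_1<p_0<q_1<q_0$.

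The increments $\xi=\tau_0-\tau_1$ and $\zeta=\sigma_0-\sigma_1$ satisfy $\xi\zeta=\theta_{ij}^2$. Using $\tan s-\tan t=\sin(s-t)/(\cos s\cos t)$, we get
$$\frac{(p_0-p_1)(q_0-q_1)}{(q_1-p_1)(q_0-p_0)}=\frac{\sin\xi\,\sin\zeta}{\cos(\sigma_1-\tau_1)\cos(\sigma_0-\tau_0)}\ge\frac{\sin\xi\,\sin\zeta}{\cos^2\frac{\xi-\zeta}2}=1-\frac{\cos^2\frac{\xi+\zeta}2}{\cos^2\frac{\xi-\zeta}2}.$$
The inequality uses $\cos s\cos t\le\cos^2\frac{s-t}2$.

The function $s\mapsto-\log\cos\sqrt s$ on $[0,\pi^2/4)$ is convex and vanishes at $0$, so it is superadditive. Since $(\frac{\xi+\zeta}2)^2=(\frac{\xi-\zeta}2)^2+\theta_{ij}^2$, it follows that
$$\cos\tfrac{\xi+\zeta}2\le\cos\tfrac{\xi-\zeta}2\,\cos\theta_{ij}.$$
The ratio above is therefore at least $\sin^2\theta_{ij}$.

Now apply Lemma A.2 to the law of $(X_i,Y_j)$ given $\mathcal F_{i-1,j-1}$. It shows that the move almost surely does not increase the random variable obtained at $(i-1,j-1)$. The remaining means preserve this inequality.

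Hence $S(\Gamma_1)\le S(\Gamma_0)$. As $\Theta'\downarrow\Theta$, the exponent $e(\Theta)$ tends to $r+(q-r)\sin^2\Theta$, which proves (4). Interchanging $X$ and $Y$ transposes the matrix and leaves its norm unchanged. ∎

**Proof of Corollary 4.5.** A partial table with a trivial margin is an independent pair and has $HC=0$. Proposition 4.2 covers the other partial tables. Now apply Theorem 4.4 and Proposition 4.3. ∎

**Proof of Proposition 5.1.** Put $X_i=Z_{1-i}$ and $Y_j=Z_j$. The partial law of $(X_i,Y_j)$ is a partial law at lag $i+j-1$. The infinite Hilbert matrix $(1/(i+j-1))$ has norm $\pi$, so Theorem 4.4 gives the bound.

For sharpness, let $Z$ be the fractional difference of order $d$ of standard Gaussian white noise $(\epsilon_t)$. Its transfer function is $(1-e^{-\mathrm i\omega})^d$. Its partial autocorrelation at lag $k$ is $-d/(k+d)$ (Hosking, 1981). The partial laws are normal, and $x/(1+x)\le\sin x$ for $0\le x\le1/2$. The hypothesis therefore holds by Propositions 3.4 and 4.2.

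Since $(1-z)^d$ is an outer function, $(\epsilon_t)_{t\le0}$ is an orthonormal basis of the closed linear span of the past. By time reversal, the backward innovations $(\tilde\epsilon_t)_{t\ge1}$ form such a basis for the future. They are obtained from $\epsilon$ through the transfer function
$$(1-e^{-\mathrm i\omega})^d/(1-e^{\mathrm i\omega})^d=e^{-\mathrm id(\omega-\pi)},\qquad0<\omega<2\pi .$$
With $k=i+j-1$,
$$\operatorname{Cov}(\tilde\epsilon_j,\epsilon_{1-i})=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm ik\omega-\mathrm id(\omega-\pi)}\,d\omega=-\frac{\sin\pi d}{\pi(k-d)}.$$
Entrywise comparison with the Hilbert matrix shows that this matrix has norm at least $\sin\pi d$. Correlations between finite linear combinations of past and future observations therefore approach at least this value. Since $MC\le HC$, the bound is attained in the limit. ∎

### A.3 Additional Lemmas

The first lemma says that a small local perturbation of a normal law can violate Borell's inequality only for margins near the perturbation or its reflection.

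**Lemma A.1.** *Let $0<\rho<1$ and let $K,K'$ be compact intervals. Let $N\subset(0,1)^2$ be open, contain $\Phi(K)\times\Phi(K')$, and be invariant under $(u,v)\mapsto(1-u,1-v)$. Let $k,l$ be bounded measurable functions with Lebesgue integral zero that vanish outside $K$ and $K'$, respectively.*

*There is $\eta_0>0$ such that for $|\rho'-\rho|<\eta_0$ and $0\le\eta<\eta_0$, the measure $\nu=P_{\rho'}+\eta\,k(x)l(y)\,dx\,dy$ is a probability law with standard normal margins, and*
$$\nu(A\times B)\le J_{\rho'}(\gamma(A),\gamma(B))$$
*for all Borel sets $A,B$ with $(\gamma(A),\gamma(B))\notin N$.*

**Proof.** For small $\eta_0$, the density of $\nu$ lies between half and twice that of $P_{\rho'}$. The margins are unchanged.

Suppose that the inequality fails for $\rho_n\to\rho$, $\eta_n\to0$ and sets $A_n,B_n$ with measures $(u_n,v_n)\notin N$. These sets are nontrivial. Put
$$\alpha_n=\Phi^{-1}(u_n),\quad\beta_n=\Phi^{-1}(v_n),\quad s_n=\sqrt{1-\rho_n^2},\quad w_n=(\beta_n-\rho_n\alpha_n)/s_n.$$
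Write $\nu_n(\cdot\mid x)$ for the conditional law of the second coordinate, and let $\mu_n=\gamma(A_n\cap K)$.

The perturbation vanishes on $(A_n\setminus K)\times B_n$. Borell's inequality, concavity and (2) give
$$\nu_n((A_n\setminus K)\times B_n)\le J_{\rho_n}(u_n-\mu_n,v_n)\le J_{\rho_n}(u_n,v_n)-\mu_n\Phi(w_n).$$
Failure of the inequality therefore implies
$$\sup_{x\in K}\nu_n(B_n\mid x)>\Phi(w_n). \tag{9}$$
Both the failure and the assumptions are preserved if we complement both sets or interchange the coordinates. Pass to a subsequence with $(u_n,v_n)\to(u,v)$.

*Case 1: $(u,v)\in(0,1)^2$.* Then $(u,v)\notin N$. Along a further subsequence, $\mathbf 1_{A_n}$ and $\mathbf 1_{B_n}$ converge weakly in $L^2(\gamma)$ to $[0,1]$-valued functions $f$ and $h$ with means $u$ and $v$. The conditional expectation operator of $P_\rho$ is compact, and $\nu_n\to P_\rho$ in total variation. Hence
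$$\mathbb E[f(G)h(G')]\ge J_\rho(u,v)>uv.$$

By the Neyman–Pearson lemma, we can replace $f$ and then $h$ by indicators with the same means without lowering this expectation. Borell's inequality thus shows that the expectation equals $J_\rho(u,v)$ and is maximal for these means.

The function $x\mapsto\mathbb E[h(G')\mid G=x]$ is real analytic and nonconstant, so its level sets are null. The maximizer $f$ must therefore be an indicator, and likewise $h$. By the equality case of Borell's inequality, they are indicators of half-lines pointing in the same direction.

After complementing if necessary, the half-lines are $(-\infty,\alpha]$ and $(-\infty,\beta]$. Since $(\Phi(\alpha),\Phi(\beta))\notin N$, we may assume, after interchanging the coordinates if necessary, that $\alpha\notin K$.

The conditional densities of $P_\rho$ given $x\in K$ form a compact subset of $L^1(\gamma)$. Hence, uniformly on $K$,
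$$\nu_n(B_n\mid x)\to\chi(x):=\Phi\Big(\frac{\beta-\rho x}{\sqrt{1-\rho^2}}\Big),\qquad\text{while}\quad\Phi(w_n)\to\chi(\alpha).$$
The function $\chi$ is strictly decreasing. If $K$ lies to the right of $\alpha$, this contradicts (9). If $K$ lies to the left, it contradicts (9) for the complements, where $w_n$ becomes $-w_n$.

*Case 2: $(u,v)$ lies on the boundary.* By the symmetries, assume $u_n=\min(u_n,1-u_n,v_n,1-v_n)\to0$. Then $\alpha_n\to-\infty$, $|\beta_n|\le|\alpha_n|$, and
$$w_n-\beta_n\ge|\alpha_n|(\rho_n+s_n-1)/s_n\to\infty .$$

Suppose first that $v=0$. The conditional densities of $\nu_n$ with respect to $\gamma$ are uniformly bounded for $x\in K$. So the left side of (9) is $O(v_n)$. But eventually $\Phi(w_n)/v_n\ge\Phi(\beta_n+1)/\Phi(\beta_n)$, which tends to infinity. This contradicts (9).

Suppose now that $v>0$, so that $\beta_n$ is bounded below. By log-concavity of $\Phi$, there is a constant $C$ such that $y_n=\beta_n+C$ satisfies $\Phi(-y_n)\le\Phi(-\beta_n)/4$. Then $y_n>0$ and
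$$\gamma(\overline{B_n}\cap[-y_n,y_n])\ge2\Phi(-y_n)\ge2\varphi(y_n+1).$$

Let $x_0=\max_{x\in K}|x|$. For $x\in K$, the conditional density of $P_{\rho_n}$ with respect to $\gamma$ is log-concave. Evaluating it at the endpoints shows that on $[-y_n,y_n]$ it is at least $\exp\big(y_n^2/2-(y_n+x_0)^2/(2s_n^2)\big)$. Consequently
$$\nu_n(\overline{B_n}\mid x)\ge\varphi(y_n+1)\exp\Big(\frac{y_n^2}2-\frac{(y_n+x_0)^2}{2s_n^2}\Big)\ge\varphi(t_n),\qquad t_n=\frac{y_n+x_0+1}{s_n}>0.$$
Since $w_n-t_n\to\infty$, eventually $\Phi(-w_n)<\varphi(t_n)$. This again contradicts (9). ∎

The second lemma is a version of Minkowski's integral inequality for a dependent pair.

**Lemma A.2.** *Let $HC(X,Y)\le\rho$. Let $p_1<p_0<q_1<q_0$ be nonzero real numbers with*
$$(p_0-p_1)(q_0-q_1)\ge\rho^2(q_1-p_1)(q_0-p_0).$$
*Then every $F=F(X,Y)$ bounded away from $0$ and $\infty$ satisfies*
$$M_{q_1}\big(M_{p_1}(F\mid Y)\big)\le M_{p_0}\big(M_{q_0}(F\mid X)\big).$$

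**Proof.** For $t<q_0$ put $\hat t=tq_0/(q_0-t)$. This map is increasing, and $1/t=1/\hat t+1/q_0$ for $t\ne0$. For nonzero $t<q_0$ and positive $U,V$,
$$M_t(UV)\le M_{\hat t}(U)\,M_{q_0}(V). \tag{10}$$
Indeed, this is Hölder's inequality applied to

- the product $U\cdot V$, if $0<t<q_0$;
- the product $U^{-1}=(UV)^{-1}\cdot V$, if $t<0<q_0$;
- the product $V^{-1}=(UV)^{-1}\cdot U$, if $t<q_0<0$.

By assumption,
$$\frac{\hat p_0-\hat p_1}{\hat q_1-\hat p_1}=\frac{(p_0-p_1)(q_0-q_1)}{(q_1-p_1)(q_0-p_0)}\ge\rho^2 .$$
Put $f=M_{q_0}(F\mid X)$, $U=f^{1-p_0/q_0}$ and $V=F/U$. Apply (10) conditionally on $Y$, then unconditionally. Finally apply (4) to $U$, which is a function of $X$. This gives
$$M_{q_1}\big(M_{p_1}(F\mid Y)\big)\le M_{\hat q_1}\big(M_{\hat p_1}(U\mid Y)\big)\,M_{q_0}(V)\le M_{\hat p_0}(U)\,M_{q_0}(V).$$
Both $\mathbb EU^{\hat p_0}$ and $\mathbb EV^{q_0}$ equal $\mathbb Ef^{p_0}$. The last product is therefore $M_{p_0}(f)$. ∎

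## B Details on the Loss in the Tetrachoric Bound

We show that Theorem 4.4 fails with $TC^*$ in place of $HC$.

Let $S,S'$ be fair signs, $U,U'$ uniform on $[0,1]$, and $Z,Z'$ standard normal, all independent. Let $W$ be the half-normal quantile of $U+U'$ modulo 1. For small $\varepsilon>0$, put
$$X_1=(S,U),\quad Y_1=(S',U'),\quad X_2=S'W\cos\varepsilon+Z\sin\varepsilon,\quad Y_2=SW\cos\varepsilon+Z'\sin\varepsilon .$$

The partial laws of $(X_1,Y_1)$ and $(X_2,Y_2)$ are product laws. Given $X_1$, the variable $S'W$ is standard normal and generates the same events as $Y_1$, up to null sets. So the partial law of $(X_2,Y_1)$ has $TC^*=\cos\varepsilon$, and the same holds for $(X_1,Y_2)$. The matrix of angles has norm $\pi/2-\varepsilon$, and the bound in question would read $TC^*(X,Y)\le\cos\varepsilon$.

For fixed $t>0$, consider $A=\{S=1,X_2>t\}$ and $B=\{S'=1,Y_2>t\}$. Both have probability $a=\Phi(-t)/2$. By (2), a standard normal pair with correlation $\cos\omega$ satisfies, for every real $s$,
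$$\mathbb P(G>s\ge G')\sim\omega\,\varphi(s)/\sqrt{2\pi}\qquad(\omega\downarrow0). \tag{11}$$

On $\{S=S'=1\}$, the pair $(X_2,Y_2)$ coincides with $(X_2,\ S'W\cos\varepsilon+Z'\sin\varepsilon)$. The latter is a standard normal pair, independent of $S$, with correlation $\cos^2\varepsilon$. Its angle is $\omega\sim\sqrt2\,\varepsilon$. Since $\mathbb P(S'=-1,X_2>t)=o(\varepsilon)$,
$$\mathbb P(A\setminus B)\sim\tfrac12\sqrt2\,\varepsilon\,\varphi(t)/\sqrt{2\pi}.$$
Applying (11) with $s=-\Phi^{-1}(a)$ gives
$$\frac{\arccos TC(A,B)}{\varepsilon}\to\frac{\varphi(t)}{\sqrt2\,\varphi(\Phi^{-1}(a))}\qquad(\varepsilon\downarrow0).$$
As $t\downarrow0$, the right side tends to $\varphi(0)/\big(\sqrt2\,\varphi(\Phi^{-1}(1/4))\big)<0.89$. Hence $TC(A,B)>\cos\varepsilon$ for small $t$ and all sufficiently small $\varepsilon$.
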